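\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\bigl\|#1\bigr\|_{\mathrm{rms}}}

\title{Federated Progressive Sparsification without a Drift Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\textit{FedSparsify} trains a sparse model by alternating federated averaging with pruning. Its convergence theorem, due to Stripelis, Gupta, Ver Steeg and Ambite, rests on a separate lemma that bounds how far clients drift from the global model. We give a short, self-contained proof that needs no such lemma. We subtract from each client's gradients their offset from the global gradient at the start of the round. The descent inequality then contains the mean square of the corrected gradients with a negative sign, and this term cancels the unknown part of the drift. The proof consists of two triangle inequalities, the descent inequality and one scalar estimate. It gives at most half of the original bound, for a wider range of learning rates.
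\end{abstract}

\section{Introduction}

In federated averaging (FedAvg)~\cite{mcmahan}, clients take several stochastic gradient steps on their own data and a server averages the results. \textit{FedSparsify}~\cite{stripelis} also removes some weights after each round. The main theorem of~\cite{stripelis} bounds the average squared gradient on the surviving weights by the usual FedAvg terms plus a cost for pruning.

Pruning accounts for one line of that proof. The difficulty lies in \emph{client drift}: local gradients are evaluated away from the global model, on objectives that differ between clients. The drift depends on the local gradients, which in turn depend on the drift. Standard analyses resolve this circularity in a lemma of its own and then substitute the result into a descent inequality.

We show that the circularity need not be resolved. After recentering the local gradients, we bound both the drift and the server's step in terms of one number $P$, the root mean square of the recentered gradients. The descent inequality supplies a term $-P^2$, and $P$ drops out without ever being estimated. This proves the theorem of~\cite{stripelis} with better constants.

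\section{Background and Related Work}
\label{sec:related}

Nonconvex analyses of FedAvg start from the descent inequality for a function with $L$-Lipschitz gradient,
\begin{equation}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,
\label{eq:descent}
\end{equation}
and usually expand the inner product by polarization, $-2\langle u,v\rangle=-\|u\|^2-\|v\|^2+\|u-v\|^2$. They differ mainly in how they treat the drift.

\paragraph{Analyses for Identical Clients.}
When all clients have the same objective, Zhou and Cong~\cite{zhou} polarize each local gradient separately and use the resulting negative squares to pay for the drift; see also~\cite[Lemma C.1]{fradin}. This is the closest argument to ours, and we take the cancellation from it. With different objectives, the same step leaves the squared distance between a local and the global gradient, which does not shrink with the learning rate.

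\paragraph{Analyses for Heterogeneous Clients.}
Here the drift is normally bounded first. One route derives a recursion over the local steps and unrolls it~\cite{scaffold,reddi}. Another sums the drift over the round, finds the same sum on both sides of an inequality, and solves for it~\cite{yujin,khaled,fednova}. The second is the simplest route we know of in the literature. Recent work under more general noise conditions also has a separate drift lemma~\cite[Lemma 6]{wang2026}. The proof in~\cite{stripelis} states its drift bound without a derivation and refers to an argument of Hu et al.~\cite{hu}. A uniform bound on the gradients makes the drift estimate immediate~\cite{yuyang}, but that bound then appears in the error term, so this shortcut does not give the theorem considered here.

\paragraph{Gradient Correction and Pruning.}
Our recentering is the gradient correction of SVRG~\cite{svrg} and DANE~\cite{dane}, versions of which are used in SCAFFOLD~\cite{scaffold} and FedLin~\cite{fedlin}. Those methods apply the correction in the algorithm. We apply it only in the analysis, where it extends the cancellation of~\cite{zhou} to heterogeneous clients. We are not aware of an earlier proof that combines the two. For the pruning step we use Lipschitz continuity, exactly as in~\cite{jiang,stripelis}.

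\section{FedSparsify: Algorithm and Notation}
\label{sec:algorithm}

There are $N$ clients with objectives $f_k:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_k f_k$. Training starts from a given model $w^{(1)}$ and mask $m^{(1)}\in\{0,1\}^d$ and lasts $T$ rounds. We write $\odot$ for the entrywise product.

\paragraph{Local Training.}
In round $t$, client $k$ sets $w_k^{(t,0)}=w^{(t)}$ and takes $S$ steps
\[
w_k^{(t,i+1)}=w_k^{(t,i)}-\eta\, m^{(t)}\odot g_k^{(t,i)},\qquad 0\le i<S,
\]
where $g_k^{(t,i)}$ is a stochastic gradient of $f_k$ at $w_k^{(t,i)}$.

\paragraph{Merging and Pruning.}
The server computes
\[
\bar w^{(t)}=\frac1N\sum_{k=1}^N w_k^{(t,S)},\qquad w^{(t+1)}=m^{(t+1)}\odot\bar w^{(t)}.
\]
In~\cite{stripelis}, $\bar w^{(t)}$ is denoted by $w^{(t+1)}\odot m^{(t)}$. \textit{FedSparsify-Global} obtains the new mask by deleting the entries of $\bar w^{(t)}$ of smallest magnitude, on a schedule that ends at sparsity $S_T$. In \textit{FedSparsify-Local}, each client forms such a mask from its own model, and an entry survives if at least half of the clients keep it. Our proof allows any rule for choosing the masks.

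\section{FedSparsify Convergence Analysis}
\label{sec:convergence}

As in~\cite{stripelis}, all clients take part in every round with equal weights. The assumptions are listed in Appendix~\ref{appendix:proof}. There, $L$ is the smoothness constant, $L_p$ is the Lipschitz constant of $f$, $\sigma^2$ bounds the gradient variance, and $\epsilon$ bounds the distance between local and global gradients.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:het}, for $0<\eta\le(4LS)^{-1}$,
\begin{align}
\frac1T\sum_{t=1}^T\E\bigl\|m^{(t)}\odot\nabla f(w^{(t)})\bigr\|^2
\le{}&\eta L\bigl[(1+4L\eta S)\sigma^2+4L\eta S^2\epsilon^2\bigr]
+\frac{2}{T\eta S}\E\bigl[f(w^{(1)})-f(w^{(T+1)})\bigr]\nonumber\\
&+\frac{2}{T\eta S}\sum_{t=1}^T L_p\,\E\bigl\|w^{(t+1)}-\bar w^{(t)}\bigr\|.
\label{eq:new}
\end{align}
In particular, if the final model has sparsity $S_T$ and $w^{(*)}$ minimizes $f$ at that sparsity, then
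\begin{align}
\frac1T\sum_{t=1}^T\E\bigl\|m^{(t)}\odot\nabla f(w^{(t)})\bigr\|^2
\le{}&2\eta L\bigl[(1+4L\eta S)\sigma^2+16L\eta S^2\epsilon^2\bigr]
+\frac{4}{T\eta S}\E\bigl[f(w^{(1)})-f(w^{(*)})\bigr]\nonumber\\
&+\frac{4}{T\eta S}\sum_{t=1}^T L_p\,\E\bigl\|w^{(t+1)}-\bar w^{(t)}\bigr\|.
\label{eq:old}
\end{align}
\end{theorem}

Appendix~\ref{appendix:proof} contains the full proof. Inequality~\eqref{eq:old} is Theorem~1 of~\cite{stripelis}, which is stated there for the smaller range $\eta<(4\sqrt2LS)^{-1}$. We have made two of its conventions explicit: the random norms are taken in expectation, and training does reach the sparsity $S_T$. The original proof needs both, and Section~\ref{sec:evaluation} shows that the statement is false if either is dropped. Inequality~\eqref{eq:new} holds whatever the final sparsity.

To see the idea, ignore the mask and let $w$ be the model at the start of a round. The corrected gradient of client $k$ at a point $z$ is
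\[
\nabla f_k(z)-\bigl(\nabla f_k(w)-\nabla f(w)\bigr).
\]
The offsets in parentheses sum to zero over the clients, so subtracting them does not change the server's step. At the same time, each corrected gradient lies within $L\|z-w\|$ of $\nabla f(w)$, as if the clients were identical. We can therefore polarize before averaging and keep a negative square for every client and every step. Polarizing after averaging keeps only the square of the mean gradient. That term cannot pay for the drift, because clients may move in opposite directions.

\section{Evaluation}
\label{sec:evaluation}

We compare the proof with the standard routes and then check the two conventions in the statement.

\paragraph{Baselines.}
The proof in~\cite{stripelis} depends on the estimate
\begin{equation}
\E\bigl\|w_k^{(t,i)}-w^{(t)}\bigr\|^2\le16\eta^2S^2\bigl\|m^{(t)}\odot\nabla f(w^{(t)})\bigr\|^2+16\eta^2S^2\epsilon^2+4\eta^2S\sigma^2.
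\label{eq:drift}
\end{equation}
Either route of Section~\ref{sec:related} gives an estimate of this kind. The completed argument then restricts the learning rate three times: to prove the estimate, to discard the square of the mean gradient, and to absorb the global gradient that~\eqref{eq:drift} brings back. Our only bound on the drift is the triangle inequality~\eqref{eq:local}, which holds for every learning rate and uses no smoothness. The global gradient never returns with a positive sign, which accounts for the factor of two between~\eqref{eq:new} and~\eqref{eq:old}. Table~\ref{tbl:steps} lists the steps saved.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Step & Unrolling & Summing & This proof\\
\midrule
Bound the local gradients in terms of the drift & yes & yes & no\\
Solve a recursion or an inequality for the drift & yes & yes & no\\
Absorb a multiple of the squared global gradient & yes & yes & no\\
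Uses of the learning rate condition & 3 & 3 & 1\\
\bottomrule
\end{tabular}
\caption{The argument of~\cite{stripelis}, completed by either standard drift lemma, compared with Appendix~\ref{appendix:proof}.}
\label{tbl:steps}
\end{table}

\paragraph{Expectations Are Needed.}
Take $N=S=d=1$, $T=2$, $\eta=1/8$, $f(w)=\sqrt{1+w^2}$ and $w^{(1)}=0$, with standard Gaussian gradient noise and no pruning. Then $L=L_p=\sigma=1$ and $\epsilon=0$, so the right side of~\eqref{eq:old} is $3/8$. Without the expectation, the left side is $\frac12f'(w^{(2)})^2$. This exceeds $3/8$ whenever $|w^{(2)}|>\sqrt3$, an event of positive probability.

\paragraph{The Final Sparsity Is Needed.}
Majority voting can miss the target sparsity. Take $N=d=T=2$, $S=1$, $\eta=1/8$, exact gradients, $w^{(1)}=m^{(1)}=(1,1)$, and
\[
f_{1,2}(w)=\sqrt{1+\|w-(1,1)\|^2}\pm\langle(1,-1),w\rangle,
\]
so that $L=L_p=1$ and $\epsilon^2=2$. Schedule sparsity $0$ in the first round and $S_T=1/2$ in the second. In both rounds the local models are $(7/8,9/8)$ and $(9/8,7/8)$, the vote keeps both entries, and the global model stays at $(1,1)$. The left side of~\eqref{eq:old} is $0$. If $w^{(*)}$ is optimal at the unattained sparsity $1/2$, then $f(w^{(*)})=\sqrt2$ and the right side is $17-16\sqrt2<0$.

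\section{Conclusion}

Recentering the local gradients lets the cancellation known for identical clients work for heterogeneous ones. This removes the drift lemma from the convergence proof of \textit{FedSparsify} and improves its constants. With all masks equal to one, the same argument is a short proof of the nonconvex convergence bound for FedAvg.

\appendix

\section{Proof of Thm.~\ref{thm:main}}
\label{appendix:proof}

We use the following assumptions, for all clients $k$ and all $x,y\in\mathbb R^d$.

\begin{assumption}\label{a:smooth}
$\|\nabla f_k(x)-\nabla f_k(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}\label{a:lip}
$|f(x)-f(y)|\le L_p\|x-y\|$.
\end{assumption}

\begin{assumption}\label{a:noise}
Given all earlier rounds and local steps, the error $g_k^{(t,i)}-\nabla f_k(w_k^{(t,i)})$ has mean zero and mean squared norm at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:het}
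$\|\nabla f_k(x)-\nabla f(x)\|\le\epsilon$.
\end{assumption}

Assumptions~\ref{a:smooth}, \ref{a:lip} and~\ref{a:het} are the first, second and fifth of~\cite{stripelis}. The other four there say that the stochastic gradients are unbiased, have variance at most $\sigma^2$, and are sampled independently across steps and clients. Assumption~\ref{a:noise} is the only consequence of these that we need. Since $\|\nabla f_k\|\le L_p+\epsilon$, all expectations below are finite.

\begin{proof}
Fix a round $t$ and drop it from the notation. Until the last step, $\E$ is conditional on the earlier rounds, so $w$ and $m$ are fixed. Put
\[
G=m\odot\nabla f(w),\qquad h=\eta S,\qquad a=Lh\le\tfrac14,\qquad \tau=\sigma/\sqrt S .
\]
Split each masked stochastic gradient into an offset, a corrected gradient and noise:
\[
c_k=m\odot\nabla f_k(w)-G,\qquad
p_k^i=m\odot\nabla f_k(w_k^i)-c_k,\qquad
\xi_k^i=m\odot\bigl(g_k^i-\nabla f_k(w_k^i)\bigr).
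\]
Then $\sum_kc_k=0$, $\|c_k\|\le\epsilon$, and $\|p_k^i-G\|\le L\|w_k^i-w\|$. The updates give
\begin{equation}
w-w_k^i=\eta\sum_{j<i}\bigl(p_k^j+c_k+\xi_k^j\bigr),\qquad
w-\bar w=\frac\eta N\sum_k\sum_{j<S}\bigl(p_k^j+\xi_k^j\bigr).
\label{eq:steps}
\end{equation}

\medskip\noindent
For random vectors indexed by the clients, use the norm $\rms{X_k}=(\frac1N\sum_k\E\|X_k\|^2)^{1/2}$, and let
\[
P=\Bigl(\frac1S\sum_{j<S}\rms{p_k^j}^2\Bigr)^{1/2}.
\]
For $i\le S$, Cauchy--Schwarz gives $\rms{\sum_{j<i}p_k^j}\le SP$. The noise terms of different steps are orthogonal by Assumption~\ref{a:noise}, so $\rms{\sum_{j<i}\xi_k^j}\le\sigma\sqrt S=S\tau$. Apply the triangle inequality to~\eqref{eq:steps}, after Jensen's inequality for the average over clients in the second identity:
\begin{align}
\rms{w_k^i-w}&\le h(P+\epsilon+\tau),\label{eq:local}\\
\bigl(\E\|\bar w-w\|^2\bigr)^{1/2}&\le h(P+\tau).\label{eq:server}
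\end{align}

\medskip\noindent
The step $\bar w-w$ vanishes outside the mask, so we may replace $\nabla f(w)$ by $G$ in the descent inequality~\eqref{eq:descent}. Since the noise has mean zero,
\begin{align*}
\frac2h\,\E\bigl[f(\bar w)-f(w)\bigr]
&\le-\frac{2}{NS}\sum_k\sum_{i<S}\E\langle G,p_k^i\rangle+a(P+\tau)^2
&&\text{by \eqref{eq:steps}, \eqref{eq:server}}\\
&=-\|G\|^2-P^2+\frac1S\sum_{i<S}\rms{p_k^i-G}^2+a(P+\tau)^2
&&\text{by polarization}\\
&\le-\|G\|^2-P^2+a^2(P+\epsilon+\tau)^2+a(P+\tau)^2
&&\text{by \eqref{eq:local}}\\
&\le-\|G\|^2+\bigl(a+4a^2-\tfrac12\bigr)P^2+(a+4a^2)\tau^2+4a^2\epsilon^2 .
\end{align*}
The last line uses $(P+\epsilon+\tau)^2\le4P^2+4\epsilon^2+2\tau^2$ and $2aP\tau\le\frac12P^2+2a^2\tau^2$. As $a\le\frac14$, the coefficient of $P^2$ is at most zero. Dropping that term and substituting for $a$, $h$ and $\tau$, we obtain
\begin{equation}
\|G\|^2\le\frac{2}{\eta S}\,\E\bigl[f(w)-f(\bar w)\bigr]+\eta L\bigl[(1+4L\eta S)\sigma^2+4L\eta S^2\epsilon^2\bigr].
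\label{eq:round}
\end{equation}

\medskip\noindent
Finally, Assumption~\ref{a:lip} gives $f(\bar w^{(t)})\ge f(w^{(t+1)})-L_p\|w^{(t+1)}-\bar w^{(t)}\|$. Insert this in~\eqref{eq:round}, take total expectations and average over $t$. The values of $f$ telescope, which proves~\eqref{eq:new}. The right side of~\eqref{eq:new} is therefore nonnegative, so we may double it. Enlarging the coefficient of $\epsilon^2$ and using $f(w^{(T+1)})\ge f(w^{(*)})$ then gives~\eqref{eq:old}.
\end{proof}

\end{document}
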